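# Minimax Rates for Generating Rankings from a Balanced Latent Preference Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generation of synthetic rankings from $m$ top-$L$ lists over $n$ items, under a Plackett–Luce model whose utilities lie in an unknown simplex with $K$ vertices. The Wasserstein guarantee of Shi (2026) for this problem never falls below $L^{-1/2}$, however many rankers are observed. We determine the minimax rate for fixed $K$, bounded utilities, a balanced simplex, and a latent distribution of smoothness $s\ge0$, where $s=0$ imposes no smoothness. With $d=K-1$, the rate is
$$\sqrt{\frac{n}{mL}}+\Lambda^{-(s+1)},\qquad \Lambda=\min\Big\{L,\ \sqrt{L\log(e+mL^{-s-d/2})},\ m^{1/(2s+d)}\Big\},$$
with an additional term $\sqrt{\log(em)/m}$ when $K=3$. The loss covers the generated rankings of every length and the distribution of utilities. It also covers the distribution of preference weights when every pure type has mass bounded away from zero. The upper bound holds for all $m,n,L$. The lower bound matches it up to constants when $\log m=O(L\log(en/L))$, which includes all sample sizes polynomial in $n$. The main tool is a filter that turns one ranking into a nearly unbiased estimate of a Fourier coefficient of the latent distribution, and that remains stable when the item utilities are estimated.

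## 1 Introduction

A collection of rankings describes a population as well as the individuals in it. When the purpose is to simulate an electorate or to release synthetic preference data, the population is the target and individual preferences are a nuisance. The distinction matters because each respondent usually supplies one short list, while the number of respondents can be very large.

Shi (2026) formulated this task through a latent preference simplex. Formally, let $H=[h_1,\dots,h_K]\in\mathbb R^{n\times K}$ contain the utilities of $K\ge2$ preference types. Independently for $j\in[m]$, ranker $j$ draws weights $\pi_j\sim\mathbb P_\pi$ on the simplex $\Delta^{K-1}$, has utility $q_j=H\pi_j$, and reports a top-$L$ list from the Plackett–Luce (PL) law
$$\mathbb P\{R_j=(i_1,\dots,i_L)\mid q_j\}=\prod_{t=1}^L\frac{\exp(q_{ji_t})}{\sum_{i\in A_t}\exp(q_{ji})},\qquad A_t=[n]\setminus\{i_1,\dots,i_{t-1}\}.\tag{1}$$
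Both $H$ and $\mathbb P_\pi$ are unknown. Shi's method, LPSE-FM, estimates each $\pi_j$ and trains a flow on the estimates. The main theorem of that paper assumes balance, stable vertex recovery and regularity of the flow. For a sufficiently fine ODE solver it gives
$$W_1(\mathbb P_\pi,\widehat{\mathbb P}_\pi)+\sup_{\ell\in[n]}W_{1,\tau}\big(\mathbb P_R^{(\ell)},\widehat{\mathbb P}_R^{(\ell)}\big)=O_{\mathbb P}\bigg[\sqrt{\Big(\frac KL+\frac{Kn}{mL}\Big)\log(mnL)}+\varepsilon_{\rm FM}\bigg].\tag{2}$$
Here $\mathbb P_R^{(\ell)}$ is the population law of a top-$\ell$ list, and $W_{1,\tau}$ is the Wasserstein distance for the normalized Kemeny–Snell metric. The flow error $\varepsilon_{\rm FM}$ is reported to have order $m^{-s/(2s+K-1)}$ for a density of smoothness $s$.

The term $L^{-1/2}$ in (2) is the cost of estimating one ranker. A generative model need not estimate any particular ranker, which raises the question:

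> *What is the best accuracy with which a ranking population can be learned from top-$L$ lists when the item utilities are unknown?*

### 1.1 Deconvolution on the latent preference simplex

We answer this question for fixed $K$, bounded utilities and a balanced simplex. Put $d=K-1$ and $\kappa=\log(e+mL^{-s-d/2})$, and define
$$\Lambda=\min\{L,\sqrt{L\kappa},m^{1/(2s+d)}\},\qquad \rho=\sqrt{\frac n{mL}}+\Lambda^{-(s+1)}+\mathbf 1\{d=2\}\sqrt{\frac{\log(em)}m}.\tag{3}$$
For a latent distribution of smoothness $s\ge0$, Theorem 6 attains error $O_{\mathbb P}(\rho)$ for the ranking laws and the utility law. It attains the same rate for the entire left side of (2) when each pure type has mass bounded below and the rest of the population has smoothness $s$. Theorem 7 shows that no estimator does better when $\log m=O(L\log(en/L))$.

Each of the three parts of (2) improves.

| Source of error | Shi (2026) | This paper |
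|---|---|---|
| Unknown utilities | $\sqrt{n\log(mnL)/(mL)}$ | $\sqrt{n/(mL)}$ |
| Finite lists | $\sqrt{\log(mnL)/L}$ | $L^{-(s+1)}+(L\kappa)^{-(s+1)/2}$ |
| Sampling of rankers (shown for $d\ge3$) | $m^{-s/(2s+d)}$ | $m^{-(s+1)/(2s+d)}$ |

Our method estimates Fourier coefficients of the latent distribution directly. The choices within a list are dependent, and their probabilities involve the unknown matrix $H$. Deconvolution can amplify an error in $H$ exponentially. We avoid this by extracting conditionally independent group winners from each list and feeding them to a linear recursion on power series. An error $\delta$ in the utilities then biases the estimate at frequency $\lambda$ by only $O(\delta\|\lambda\|)$ when $\delta\|\lambda\|\lesssim1$, although the variance bound is $\exp(C\|\lambda\|^2/L)$.

### 1.2 Related work

The model, the loss in (2) and the constrained likelihood that we use as a pilot are due to Shi (2026). Negahban et al. (2018) study the recovery of individual utilities in low-rank choice models.

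The closest results on population recovery concern binomial mixtures with $L$ trials. Tian et al. (2017) obtained the Wasserstein rate $1/L$, and Vinayak et al. (2019) obtained $1/\sqrt{L\log m}$ in an intermediate regime. Lee and Kennedy (2026) found the pointwise minimax rate for a smooth binomial mixing density. The three regimes of $\Lambda$ appear in their work for $d=1$, and our lower bound, like theirs, uses tapered orthogonal polynomials. These papers have a known polynomial likelihood. Li et al. (2015) learn mixtures on an unknown subspace from conditionally i.i.d. categorical draws, and Durot and Mukherjee (2024) treat deconvolution with known, vanishing additive noise. None of these settings contains (1).

For direct observations, the exponent $(s+1)/(2s+d)$ is known (Niles-Weed and Berthet, 2022). The planar logarithm goes back to Ajtai et al. (1984), and our Fourier bound on $W_1$ follows Bobkov and Ledoux (2021).

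High-order removal of the bias caused by individual effects is studied for panel models by Bonhomme et al. (2024) and, with exponentially small bias, by Beyhum et al. (2026). Cui and Xu (2026) bound the identification error in binary factor models with an unknown latent law. Our filter is related in spirit to Bernoulli factories for analytic functions (Nacu and Peres, 2005) and to local moment matching (Han et al., 2018). The exponential reweighting in our utility update resembles interaction screening (Vuffray et al., 2016), and its final recursion is the standard one for projected stochastic approximation (Nemirovski et al., 2009).

### 1.3 Notations

We write $\|\cdot\|$ for Euclidean and operator norms. For vectors or matrices with $n$ rows, let $\langle X,Y\rangle_n=\operatorname{tr}(X^\top Y)/n$, with associated norm $\|X\|_n$. For $x\in\mathbb C^d$, put $\bar x=(x^\top,1)^\top$. The dot product is bilinear, and $\mathrm i=\sqrt{-1}$.

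The law of $q=H\pi$ is $\mathbb P_q$, and $W_1$ between utility laws uses $\|\cdot\|_n$. The normalized Kemeny–Snell distance averages over item pairs. It charges $1$ for opposite orders and $1/2$ for a pair tied in exactly one list, where unranked items are tied below all ranked items.

Constants $c,C>0$ depend only on the fixed parameters of the model class. Statements $O_{\mathbb P}(\cdot)$ are uniform over the class and over $m,n,L$.

## 2 Proposed method

### 2.1 Latent preference simplex model

**Assumption 1 (Boundedness and balance).** For fixed $B,c_H,c_\Pi>0$,
$$H^\top\mathbf 1_n=0,\qquad \|H\|_{\max}\le B,\qquad n^{-1}H^\top H\succeq c_HI_K,\qquad \mathbb E\,\pi\pi^\top\succeq c_\Pi I_K.$$

These are the conditions of Shi (2026), with balance of the weights in population form. Taking traces gives $K\le1/c_\Pi$, so bounded $K$ is also implicit in (2). Lists of unequal lengths $L_j\ge L$ can be truncated to length $L$.

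Fix $s\ge0$ and $M\ge2$, and put $p=\lfloor s\rfloor+1$. View a subprobability measure $\nu$ on the simplex as a measure on $\mathbb R^d$, and let $\mathsf S_z$ denote translation by $z$. We call $\nu$ *$s$-smooth* if
$$\|(\mathsf S_z-I)^p\nu\|_{\rm TV}\le M\|z\|^s\qquad\text{for all }z\ne0.$$
For $s>0$ this is a Besov $B^s_{1,\infty}$ condition on the density extended by zero. Every distribution is $0$-smooth. Densities of bounded variation, such as the uniform density, are $1$-smooth for suitable $M$.

We consider two classes of pairs $(H,\mathbb P_\pi)$ satisfying Assumption 1.

- In $\mathcal M_s$, the law $\mathbb P_\pi$ is $s$-smooth.
- In $\mathcal M_s^{\rm pure}$, we have $\mathbb P_\pi=\sum_k\alpha_k\delta_{e_k}+\nu$, where $\nu$ is $s$-smooth and every $\alpha_k$ is at least a fixed $\alpha>0$.

### 2.2 Likelihood-based pilot coordinates

Split the rankers into three folds of size $m'=\lfloor m/3\rfloor$. On the first fold, maximize the PL likelihood over centered $H$ with $\|H\|_{\max}\le B$ and over individual weights $\Pi=[\pi_1,\dots,\pi_{m'}]$. Call a maximizer $(\widetilde H,\widetilde\Pi)$.

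Let $G_0\in\mathbb R^{n\times d}$ span the differences of the columns of $\widetilde H$, with $G_0^\top G_0=nB^2I_d$. Let $a_0$ be the point of their affine hull nearest to the origin. Define
$$\Gamma_0=[G_0,a_0],\qquad \theta(q)=\frac{G_0^\top q}{nB^2},\qquad V(H)=[\bar\theta(h_1),\dots,\bar\theta(h_K)].$$
Then $\|\theta(q)\|\le1$ on $[-B,B]^n$, and $\Gamma_0\bar\theta(q)$ is the projection of $q$ on the estimated hull. If $V(H)$ is invertible, every true utility vector satisfies
$$q=\Gamma^*\bar\theta(q),\qquad \Gamma^*=HV(H)^{-1}.$$
It therefore suffices to estimate $\Gamma^*$ and the law $\mu$ of $\theta(q)$. For a large constant $B_1$ and a small constant $\eta$, we search for $\Gamma^*$ in the convex set
$$\mathcal C=\{\Gamma:\ \mathbf 1_n^\top\Gamma=0,\ G_0^\top(\Gamma-\Gamma_0)=0,\ \|\Gamma\|_{\max}\le B_1,\ \|\Gamma-\Gamma_0\|_n\le\eta^3\}.$$

### 2.3 A debiasing filter for one ranking

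Fix $\Gamma\in\mathcal C$ and a list $(I_1,\dots,I_L)$. Let $G$ consist of the first $d$ columns of $\Gamma$, with rows $g_i$. Put
$$N_0=\lfloor\eta^2L\rfloor,\qquad b=\lceil\eta^{-4}\rceil,\qquad N=\lfloor c_1L\rfloor.$$
Let $\theta_0$ maximize, over $\|x\|\le1$, the likelihood of the first $N_0$ choices under utilities $\Gamma\bar x$. The next $N_0$ choices are reserved for Section 2.4.

Partition the items remaining after $2N_0$ choices into groups of bounded size, each containing $K$ items whose $g_i$ form a nondegenerate simplex. Lemma 1 in the supplementary material constructs this partition without using the rest of the list. The *winner* $I_S$ of group $S$ is its first listed item. Take the first $2Nb$ groups to appear, and divide them in order into $2N$ blocks of $b$ groups. For $v$ near $0\in\mathbb C^d$, define
$$\gamma_S(v)=\frac{\sum_{i\in S}g_i\,e^{(\Gamma\bar\theta_0)_i+g_i\cdot v}}{\sum_{i\in S}e^{(\Gamma\bar\theta_0)_i+g_i\cdot v}},\qquad J_S=\nabla\gamma_S(0),\qquad \xi_t(v)=\frac1b\sum_{S\text{ in block }t}J_S^{-1}\{g_{I_S}-\gamma_S(v)\}.$$

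Write a power series as $f(v)=f(0)+\sum_{k=1}^dv_kD_kf(v)$, assigning each nonconstant monomial to the first variable that divides it. Define the linear maps
$$\mathcal T_tf=f+\sum_{k=1}^d\xi_{tk}D_kf,\qquad Uf=(\mathcal T_{2N}\cdots\mathcal T_{N+1}f)(0).\tag{4}$$
When $\Gamma=\Gamma^*$, the map $\mathcal T_t$ preserves the expected value of $f$ at the unknown point $\theta(q)-\theta_0$. It also shrinks the nonconstant part of $f$, because the linear part of $\xi_t(v)$ is $-v$.

To estimate $e^{\mathrm i\lambda\cdot\theta(q)}$, we introduce the frequency in $N$ small steps:
$$f_0=1,\qquad f_t=\mathcal T_t\big(e^{\mathrm i\lambda\cdot v/N}f_{t-1}\big)\quad(1\le t\le N),\qquad \varphi_\lambda=e^{\mathrm i\lambda\cdot\theta_0}Uf_N.\tag{5}$$
Only Taylor coefficients of degree at most $2N$ enter these statistics.

### 2.4 Estimation of the latent preference population

For a list and a current matrix $\Gamma$, define
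$$F(v)=\frac n{N_0}\sum_{t=N_0+1}^{2N_0}e^{-(\Gamma\bar\theta_0)_{I_t}-g_{I_t}\cdot v}\Big(e_{I_t}-\frac{\mathbf 1_{A_t}}{|A_t|}\Big),\qquad Z(\Gamma)=(UF)\bar\theta_0^\top,$$
where $U$ acts coordinatewise. Pass once through the second fold, setting
$$\Gamma_j=\operatorname{Proj}_{\mathcal C}\Big(\Gamma_{j-1}+\frac{Z_j(\Gamma_{j-1})}{c_*(j+1)}\Big),\qquad \widehat\Gamma=\Gamma_{m'}.\tag{6}$$

Regard the unit ball as a subset of the torus whose characters are $e^{\mathrm i\lambda\cdot x}$, $\lambda\in\mathbb Z^d$. The torus and Euclidean distances agree on this ball. For a signed measure of total mass zero, let $\|\nu\|_*=\sup_{\operatorname{Lip}(f)\le1}|\int f\,d\nu|$.

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. Let $\mathcal K_\Omega$ multiply Fourier coefficients by $\chi(\lambda/\Omega)$, and take
$$\Omega=c_0\min\{\Lambda,\sqrt{mL/n}\}.$$
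Using $\widehat\Gamma$ and the third fold, define a signed measure $\widetilde\mu$ by
$$\int e^{\mathrm i\lambda\cdot x}\,d\widetilde\mu(x)=\chi(\lambda/\Omega)\,\frac1{m'}\sum_j\varphi_\lambda(R_j).\tag{7}$$
For a candidate $(H',\mathbb P_\pi')$, let $\mu'$ be the law of $\theta(H'\pi)$ under $\mathbb P_\pi'$, and put
$$\mathcal D(H',\mathbb P_\pi')=\|H'-\widehat\Gamma V(H')\|_n+\|\mathcal K_\Omega\mu'-\widetilde\mu\|_*.\tag{8}$$

**Algorithm 1 (Deconvolution on the latent preference simplex).**

1. Compute the pilot coordinates from the first fold.
2. Compute $\widehat\Gamma$ from the second fold by (6).
3. Compute $\widetilde\mu$ from the third fold by (7).
4. Choose $(\widehat H,\widehat{\mathbb P}_\pi)$ in the model class to minimize (8) within $1/m$.
5. Generate $\widetilde\pi\sim\widehat{\mathbb P}_\pi$, then draw a PL list of the desired length with utilities $\widehat H\widetilde\pi$.

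The constants are chosen in the order $B_1,\eta,c_1,c_*,c_0$, as specified in the proofs. They depend only on the class. If a step is undefined, the algorithm returns a fixed member of the class.

## 3 Theoretical properties

All proofs are in the supplementary material. We begin by reducing both terms of the loss in (2) to the utility law.

**Proposition 1 (Reduction to the utility law).** For any two utility laws,
$$\sup_{\ell\in[n]} W_{1,\tau}\big(\mathbb P_R^{(\ell)},\mathbb P_R'^{(\ell)}\big)\le2W_1(\mathbb P_q,\mathbb P_q').$$
If both models belong to $\mathcal M_s^{\rm pure}$, then after relabeling the types,
$$\|H-H'\|_n+W_1(\mathbb P_\pi,\mathbb P_\pi')\le CW_1(\mathbb P_q,\mathbb P_q').$$

The next four results follow the steps of the algorithm. **Each assumes Assumption 1 and that $\min\{L,mL/n\}$ exceeds a sufficiently large constant.** The pilot only needs constant accuracy.

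**Theorem 2 (Accuracy of the pilot).** The constant $B_1$ can be chosen independently of $\eta$ so that, with probability at least $1-Ce^{-cm}$, the matrix $V(H)$ is invertible, $\|V(H)^{-1}\|\le B_1$, and $\Gamma_0,\Gamma^*\in\mathcal C$.

Theorems 3–5 are conditional on a first fold for which this event holds.

**Theorem 3 (Stability of the filter).** Let $\Gamma\in\mathcal C$ and $\delta=\|\Gamma-\Gamma^*\|_n$. For a new ranker with utility $q=H\pi$ and every $\lambda\in\mathbb C^d$ with $\|\lambda\|\le N$,
$$\big|e^{-\mathrm i\lambda\cdot\theta(q)}\mathbb E(\varphi_\lambda\mid q)-1\big|\le C\big(\delta\|\lambda\|+e^{-cL}\big)e^{C\delta\|\lambda\|}.$$
If $\lambda$ is also real, then
$$\mathbb E(|\varphi_\lambda|^2\mid q)\le C\exp\big(C\|\lambda\|^2/L+C\delta\|\lambda\|\big).$$

**Theorem 4 (Recovery of the embedding).**
$$\mathbb E\|\widehat\Gamma-\Gamma^*\|_n^2\le C\Big(\frac n{mL}+e^{-cL}\Big).$$

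**Theorem 5 (Wasserstein estimation error).** With $\rho$ as in (3), $\|\widetilde\mu-\mathcal K_\Omega\mu\|_*=O_{\mathbb P}(\rho)$.

We now state the main result. On $\mathcal M_s$, define the loss
$$\mathcal L=W_1(\mathbb P_q,\widehat{\mathbb P}_q)+\sup_{\ell\in[n]}W_{1,\tau}\big(\mathbb P_R^{(\ell)},\widehat{\mathbb P}_R^{(\ell)}\big).$$
On $\mathcal M_s^{\rm pure}$, replace the first term by $W_1(\mathbb P_\pi,\widehat{\mathbb P}_\pi)$, minimized over relabelings of the types. This is the loss in (2).

**Theorem 6 (Wasserstein generation error).** Let $\mathcal M$ be either $\mathcal M_s$ or $\mathcal M_s^{\rm pure}$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $m\ge1$ and $1\le L\le n$, Algorithm 1 satisfies
$$\sup_{\mathcal M}\ \mathbb P\big\{\mathcal L>C_\epsilon\min(1,\rho)\big\}\le\epsilon.$$

**Theorem 7 (Minimax lower bound).** Let $\mathcal M$ be either class. Suppose that $c_H,c_\Pi,\alpha$ are sufficiently small and $M$ is sufficiently large in terms of $K,B,s$. Fix $A_0>0$. If $n\ge2K$ and $m\le(en/L)^{A_0L}$, then
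$$\inf_{\rm estimators}\ \sup_{\mathcal M}\ \mathbb P\big\{\mathcal L\ge c\min(1,\rho)\big\}\ge\tfrac18,$$
where $c$ may depend on $A_0$. If also $\Lambda\le c\sqrt n$, the same bound holds for the ranking term of $\mathcal L$ alone.

**Remark 1.** Since $(en/L)^L\ge n$, Theorem 7 covers every $m\le n^{A_0}$ and every list length. The gain over (2) can be polynomial.

- With no smoothness, $L\le\log m$ and $m\ge nL$, we have $\rho\asymp1/L$, while (2) is at least $\sqrt{\log m/L}$.
- With $K=4$, $s=1$, complete rankings and $m\asymp n^{5/2}$, we have $\rho\asymp1/n$, while (2) is at least $\sqrt{\log n/n}$.

**Remark 2.** The guarantee on $\mathcal M_s$ needs neither pure rankers nor vertex recovery. Recovering $\mathbb P_\pi$ does require identification of the vertices. Our positive-mass condition differs from the conditions behind (2), which postulate a stable vertex recovery procedure.

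Any vertex estimate $H^\star$ can nevertheless be combined with our result on $\mathcal M_s$. Map a generated utility $\widehat q$ to $\pi^\star\in\arg\min_{\pi\in\Delta^{K-1}}\|\widehat q-H^\star\pi\|_n$. The triangle inequality gives
$$\sqrt{c_H}\,\|\pi^\star-\pi\|\le2\|\widehat q-H\pi\|_n+4\|H^\star-H\|_n.$$
The resulting weight law therefore has error $O_{\mathbb P}(\rho)+C\|H^\star-H\|_n$.

## 4 Discussion

On a balanced preference simplex, a ranking population can be learned more accurately than its members. The cost of the unknown item utilities is the additive term $\sqrt{n/(mL)}$, and deconvolution does not amplify it.

The results are statistical. The pilot and the final fit are nonconvex optimizations, the tuning uses the class parameters, and we make no claim about running time or numerical performance. We have not proved optimality when $\log m$ greatly exceeds $L\log(en/L)$. For the ranking term alone, the sharp rate also remains open when $\Lambda$ exceeds a small multiple of $\sqrt n$.

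## Supplementary material

We repeatedly use the following consequences of bounded utilities. Every choice probability on a remaining set $A$ is of order $1/|A|$. A given item therefore appears in the first $t$ positions with probability at most $Ct/n$. We write $\operatorname{Var}_A$ and $\operatorname{Cov}_A$ for moments under the uniform law on $A$.

### A Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Generate both rankings by sorting the utilities plus the same independent standard Gumbel variables. Put $x=q-q'$. A pair $(i,j)$ is reversed in the complete rankings with probability at most $(|x_i|+|x_j|)/4$.

Now change the utilities one coordinate at a time. Changing coordinate $i$ alters the top-$\ell$ set only if its score crosses the $\ell$th largest of the other scores. The Gumbel density is at most $1/e$, so this has probability at most $|x_i|/e$. The expected size of the symmetric difference of the two top sets is thus at most $2\|x\|_1/e$.

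A pair contributes to the Kemeny–Snell distance only if it is reversed or meets this symmetric difference. The expected distance is at most
$$\binom n2^{-1}(n-1)\Big(\frac14+\frac2e\Big)\|x\|_1\le2\|x\|_n.$$
Integrating over an optimal coupling proves the first claim.

For the second, put $w=W_1(\mathbb P_q,\mathbb P_q')$, which we may assume small. Each vertex has mass at least $\alpha$, so it lies within $w/\alpha$ of the other simplex. Hence there are column-stochastic matrices $Y,Y'$ with
$$\|H-H'Y\|_n+\|H'-HY'\|_n\le Cw.$$
Balance gives $\|I-Y'Y\|\le Cw$, and therefore
$$K-Cw\le\operatorname{tr}(Y'Y)\le\sum_l\max_kY_{lk}.$$
Every row of $Y$ has an entry at least $1-Cw$. These entries lie in distinct columns, so $Y$ is within $Cw$ of a permutation matrix. After relabeling, $\|H-H'\|_n\le Cw$. Finally, integrate
$$\sqrt{c_H}\,\|\pi-\pi'\|\le\|H\pi-H'\pi'\|_n+\|H-H'\|_n$$
over an optimal coupling. ∎

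**Proof of Theorem 2.** Let $q,q'\in[-B,B]^n$ be centered, and put $\epsilon=\|q-q'\|_n$. The Hellinger affinity of their choice laws on $A$ is at most $1-c\operatorname{Var}_A(q-q')$. Writing the variance as a sum over pairs gives
$$\operatorname{Var}_A(q-q')\ge\epsilon^2-C|A^c|/n.$$
This is at least $\epsilon^2/2$ during the first $\lceil c\epsilon^2L\rceil$ choices. The affinity of the top-$L$ laws is consequently at most $\exp(-cL\epsilon^4)$.

Condition on $Q=H\Pi$ and fix a small $\zeta>0$. The feasible utility matrices have a $\zeta'$-net in the maximum norm of size at most $(C/\zeta')^{K(m'+n)}$. The log-likelihood is $2m'L$-Lipschitz in that norm.

Suppose $\|\widetilde H\widetilde\Pi-Q\|_F>\zeta\sqrt{m'n}$ and $\zeta'\le\zeta/2$. Then some net point at distance at least $\zeta\sqrt{m'n}/2$ from $Q$ has log-likelihood ratio at least $-2m'L\zeta'$. Apply Markov's inequality to the square root of this likelihood ratio, and Jensen's inequality to the fourth powers of the column distances. A union bound gives probability at most
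$$(C/\zeta')^{K(m'+n)}\exp\{m'L(\zeta'-c\zeta^4)\}.$$
Take $\zeta'=c\zeta^4/2$. The bound is exponentially small in $mL$ once $L$ and $mL/n$ are large enough.

By Hoeffding's inequality, $\Pi\Pi^\top/m'\succeq c_\Pi I/2$ except with probability $Ce^{-cm}$. On the two good events, $Y=\widetilde\Pi\Pi^\top(\Pi\Pi^\top)^{-1}$ satisfies
$$\mathbf 1_K^\top Y=\mathbf 1_K^\top,\qquad\|Y\|\le C,\qquad\|\widetilde HY-H\|_n\le C\zeta.$$
Thus $\sigma_{\min}(\widetilde H)\ge c\sqrt n$. The columns of $\Gamma_0$ are then bounded linear combinations of those of $\widetilde H$, so they are centered and have bounded entries.

The columns of $\widetilde HY$ lie in the estimated affine hull. The projection property gives
$$\|\Gamma_0V(H)-H\|_n\le C\zeta,\qquad G_0^\top\{H-\Gamma_0V(H)\}=0.$$
It follows that $\|V(H)^{-1}\|\le C$, $\|\Gamma^*\|_{\max}\le C$, $\|\Gamma^*-\Gamma_0\|_n\le C\zeta$ and $G_0^\top(\Gamma^*-\Gamma_0)=0$. These constants do not depend on small $\zeta$. Choose $B_1$ accordingly, and then take $\zeta=c\eta^3$. ∎

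### B Proof of Theorem 3

In Sections B and C, the constants $c,C$ do not depend on $\eta$, while $c',C'$ may. We take $\eta$ small and then $L$ large. Condition on $q$, and put
$$\theta=\theta(q),\qquad u=\theta-\theta_0,\qquad r=q-\Gamma\bar\theta.$$
The entries of $r$ are bounded, $\|r\|_n\le C\delta$, and $\delta\le2\eta^3$.

**Lemma 1 (Informative groups).** Every set of at least $(1-2\eta^2)n$ items can be partitioned into groups of size at most $C_0$ with $J_S\succeq cI$ for every $\|\theta_0\|\le1$. The constant $C_0$ does not depend on $\eta$.

*Proof.* The constraints in $\mathcal C$ imply that $G$ is centered and $G^\top G\succeq nB^2I$. Its rows are bounded. Hence there is $c_2>0$ such that, for every unit vector $x$ and every $A$ with $|A^c|\le c_2n$,
$$n^{-2}\sum_{i,j\in A}\{x\cdot(g_i-g_j)\}^2\ge B^2.\tag{9}$$
For any proper affine subspace, such a set $A$ contains an item whose $g_i$ is at distance at least $B/2$ from it. We can therefore choose $K$ items successively so that their simplex has volume at least $c$.

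Repeat this to extract $\lfloor c_2n/(2K)\rfloor$ disjoint $K$-tuples, which is possible when $2\eta^2\le c_2/2$. Distribute the other items evenly among them. Each $J_S$ is the covariance of $g_i$ under probabilities bounded below on $S$, so $J_S\succeq cI$. ∎

**Lemma 2 (Localization).** The event $\mathcal E=\{\|u\|\le\eta^2\}$ satisfies $\mathbb P(\mathcal E^c\mid q)\le2d\exp(-c\eta^4N_0)$.

*Proof.* By (9), the log-likelihood defining $\theta_0$ is $cN_0$-strongly concave on the unit ball. Thus $\|u\|$ is at most $C/N_0$ times the norm of its gradient at $\theta$. This gradient is a sum of $N_0$ bounded terms with conditional means of norm at most $C\|r\|_1/n\le C\eta^3$. Apply Azuma's inequality. ∎

**The group winners.** Choose $c_1$ so that $2Nb\le L/(4C_0)$. The last $L-2N_0$ positions meet at least $L/(2C_0)$ groups, so all required winners are observed. At least $n/(4C_0)$ groups are never used.

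Let $\mathcal F_0$ be generated by $q$ and the first $2N_0$ positions. Given $\mathcal F_0$, the remaining items are ordered by independent exponential clocks with rates $e^{q_i}$. Within a group, the minimum clock is independent of the item attaining it. The winners are therefore mutually independent and independent of the order $\mathcal O$ of the groups. At each step used by the filter, any given group comes next with conditional probability at most $C/n$.

Let $\mathcal F_t$ add the groups and winners of the first $t$ blocks, and put $\xi_t^\circ=\mathbb E(\xi_t\mid\mathcal F_0,\mathcal O)$. The mean of $g_{I_S}$ differs from $\gamma_S(u)$ by at most $C\sum_{i\in S}|r_i|$. Consequently,
$$\mathbb E(\|\xi_t^\circ(u)\|\mid\mathcal F_{t-1})\le C\delta,\qquad\|\mathbb E(\xi_t(u)\mid\mathcal F_{t-1})\|\le C\delta.\tag{10}$$
Splitting the $b$ bounded summands into conditional means and martingale differences also gives
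$$\mathbb E(\|\xi_t(u)\|^2\mid\mathcal F_{t-1})\le C(b^{-1}+\delta^2)\le C\eta^4.\tag{11}$$

**Contraction.** For $f=\sum_{\mathbf j}f_{\mathbf j}v^{\mathbf j}$, define
$$\|f\|_\eta=\sum_{\mathbf j}|f_{\mathbf j}|\eta^{|\mathbf j|},\qquad\operatorname{osc}f=\|f-f(0)\|_\eta.$$
The norm is submultiplicative, and $\sum_k\|D_kf\|_\eta=\eta^{-1}\operatorname{osc}f$. On $\mathcal E$ we have $|f(u)-f(0)|\le\operatorname{osc}f$.

The functions $\gamma_S$ are analytic and uniformly bounded on a fixed complex polydisc. Cauchy's estimates give $\|\xi_{tk}+v_k-\xi_{tk}(0)\|_\eta\le C\eta^2$. In particular, $\|\xi_t(0)\|\le\|\xi_t(u)\|+C\eta^2$ on $\mathcal E$. Since $\mathcal T_tf=f(0)+\sum_k(\xi_{tk}+v_k)D_kf$, on $\mathcal E$ we obtain
$$(\mathcal T_tf)(u)=f(u)+\xi_t(u)\cdot Df(u),\qquad\|Df(u)\|\le\eta^{-1}\operatorname{osc}f,\tag{12}$$
$$\operatorname{osc}(\mathcal T_tf)\le\|\mathcal T_tf-f(0)\|_\eta\le k_t\operatorname{osc}f,\qquad k_t=\eta^{-1}\|\xi_t(u)\|+C\eta.\tag{13}$$
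By (11), $\mathbb E(k_t^2\mid\mathcal F_{t-1})\le1/16$ for small $\eta$.

Define $\mathcal T_t^\circ$, $U^\circ$ and $k_t^\circ$ by using $\xi_t^\circ$ in place of $\xi_t$. They also satisfy (12) and (13), and (10) gives $\mathbb E(k_t^\circ\mid\mathcal F_{t-1})\le1/4$.

**Lemma 3 (Evaluation).** On $\mathcal E$, every $\mathcal F_N$-measurable series $f$ satisfies
$$\mathbb E(|Uf|^2\mid\mathcal F_N)\le\|f\|_\eta^2,\qquad|\mathbb E(Uf\mid\mathcal F_N)-f(u)|\le(C\delta/\eta+4^{-N})\operatorname{osc}f.$$
The second bound also holds for $U^\circ$.

*Proof.* By (13), the oscillation after $j$ steps has conditional $L^2$ norm at most $4^{-j}\operatorname{osc}f$. The same bound holds for the change in the constant term at step $j$. Summing these changes proves the first claim.

By (10) and (12), step $j$ changes the expected value at $u$ by at most $C\delta\eta^{-1}4^{-(j-1)}\operatorname{osc}f$. At the end, replacing $u$ by $0$ costs at most $4^{-N}\operatorname{osc}f$ in expectation. This part uses only first moments, so it applies to $U^\circ$ as well. ∎

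**Failure of localization.** Always $\|u\|\le2$ and $\|\mathcal T_tf\|_\eta\le(C/\eta)\|f\|_\eta$. Thus, for $\|\lambda\|\le N$,
$$|Uf|\le(C/\eta)^N\|f\|_\eta,\qquad|e^{-\mathrm i\lambda\cdot\theta}\varphi_\lambda|\le(C/\eta)^{2N}.$$
By Lemma 2 we can decrease $c_1$ so that
$$(C/\eta)^{4N}\,\mathbb P(\mathcal E^c\mid q)\le C'e^{-c'L}.\tag{14}$$
The event $\mathcal E^c$ then contributes at most $C'e^{-c'L}$ to either bound in Theorem 3. For the rest of this section, condition on $\mathcal F_0$ and assume $\mathcal E$.

**Second moment.** Put $\epsilon=\|\lambda\|/N\le1$, $\phi(v)=e^{\mathrm i\lambda\cdot(v-u)/N}$ and $\widetilde f_t=e^{-\mathrm it\lambda\cdot u/N}f_t$. Then
$$\widetilde f_t=\mathcal T_t(\phi\widetilde f_{t-1}),\qquad U\widetilde f_N=e^{-\mathrm i\lambda\cdot\theta}\varphi_\lambda,\qquad\phi(u)=1,\qquad\|\phi-1\|_\eta\le C\eta\epsilon.$$
Since $\|f\|_\eta\le|f(u)|+2\operatorname{osc}f$, we have $\operatorname{osc}(\phi f)\le2\operatorname{osc}f+C\eta\epsilon|f(u)|$.

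Set $x_t=\widetilde f_t(u)$ and $y_t=\eta^{-1}\operatorname{osc}(\phi\widetilde f_t)$, so that $x_0=1$ and $y_0\le C\epsilon$. Equations (12) and (13) give
$$x_t=x_{t-1}+\xi_t(u)\cdot z_{t-1},\qquad\operatorname{osc}\widetilde f_t\le\eta k_ty_{t-1},\qquad y_t\le2k_ty_{t-1}+C\epsilon|x_t|,\tag{15}$$
where $z_{t-1}$ is $\mathcal F_{t-1}$-measurable and $\|z_{t-1}\|\le y_{t-1}$.

Let $X_t=\max_{j\le t}\|x_j\|_{L^2}$. The last inequality in (15) yields $\|y_t\|_{L^2}\le\frac12\|y_{t-1}\|_{L^2}+C\epsilon X_t$, and hence $\|y_t\|_{L^2}\le C\epsilon X_t$. Expanding $|x_t|^2$ and using (10) and (11) gives
$$X_t^2\le(1+C\delta\epsilon+C\epsilon^2)X_{t-1}^2.$$
Lemma 3 now gives
$$\mathbb E|U\widetilde f_N|^2\le CX_N^2\le C\exp(C\delta\|\lambda\|+C\|\lambda\|^2/N).$$

**Mean.** Given $\mathcal O$, the linear operators $\mathcal T_t$ are independent. Thus $\mathbb E(U\widetilde f_N\mid\mathcal O)=U^\circ\widetilde f_N^\circ$, where $\widetilde f_0^\circ=1$ and $\widetilde f_t^\circ=\mathcal T_t^\circ(\phi\widetilde f_{t-1}^\circ)$. The corresponding quantities $x_t^\circ,y_t^\circ$ satisfy (15) with $\xi_t^\circ$ and $k_t^\circ$.

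Let $X_t^\circ=\max_{j\le t}\mathbb E|x_j^\circ|$. As before, $\mathbb Ey_t^\circ\le C\epsilon X_t^\circ$. The first bound in (10) now gives
$$\mathbb E|x_t^\circ-x_{t-1}^\circ|\le C\delta\epsilon X_{t-1}^\circ.$$
It follows that
$$X_N^\circ\le e^{C\delta\|\lambda\|},\qquad\mathbb E|x_N^\circ-1|\le C\delta\|\lambda\|X_N^\circ,\qquad\mathbb E\operatorname{osc}\widetilde f_N^\circ\le C\eta\epsilon X_N^\circ.$$
By Lemma 3 for $U^\circ$,
$$|\mathbb EU\widetilde f_N-1|\le C(\delta\|\lambda\|+4^{-N})e^{C\delta\|\lambda\|}.$$
Together with (14) and $N\asymp L$, these bounds prove Theorem 3. ∎

### C Proof of Theorem 4

Fix $\Gamma\in\mathcal C$, and put $\Xi=\Gamma^*-\Gamma$ and $\delta=\|\Xi\|_n$. We show that, for a constant $c_*>0$,
$$\mathbb E\|Z\|_n^2\le C'n/L,\qquad\mathbb E\langle Z,\Xi\rangle_n\ge c_*\delta^2-C'e^{-c'L}.\tag{16}$$

For the $N_0$ items in the second segment, $\|F_i\|_\eta\le Cn/N_0$. For all other items, $\|F_i\|_\eta\le C$. Hence $n^{-1}\sum_i\|F_i\|_\eta^2\le Cn/N_0$. Lemma 3 and (14) give the first bound.

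For the second, put $w=\Xi\bar\theta_0$, and let $w_A$ be its average on $A$. By linearity, $\langle Z,\Xi\rangle_n=Uf$, where
$$f(v)=\frac1{N_0}\sum_{t=N_0+1}^{2N_0}e^{-(\Gamma\bar\theta_0)_{I_t}-g_{I_t}\cdot v}(w_{I_t}-w_{A_t}).$$
We have $\|w\|_n\le C\delta$, $\mathbf 1_n^\top w=0$ and $G_0^\top w=0$. Since $|A_t^c|\le2\eta^2n$, Cauchy–Schwarz gives
$$n^{-1}\sum_{i\notin A_t}|w_i|+|w_{A_t}|\le C\eta\delta.\tag{17}$$
The same bound holds for $r=\Xi\bar\theta$.

**The oscillation of $f$.** Condition on $q$ and the first $N_0$ positions, and assume $\mathcal E$. Put $\Sigma_t=\sum_{i\in A_t}e^{q_i}\asymp n$. Given the earlier choices, the gradient at zero of summand $t$ has mean
$$-\Sigma_t^{-1}\sum_{i\in A_t}e^{r_i+g_i\cdot u}g_i(w_i-w_{A_t}).$$
The matrix with rows $e^{r_i+g_i\cdot u}g_i$ is within $C\eta^2$ of $G_0$ in $\|\cdot\|_n$. By $G_0^\top w=0$ and (17), this mean has norm at most $C\eta\delta$. The conditional second moment is at most $C\delta^2$, so
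$$\mathbb E\|\nabla f(0)\|\le C\delta(\eta+N_0^{-1/2}).$$
The terms of degree at least two have norm at most $C\eta^2N_0^{-1}\sum_t|w_{I_t}-w_{A_t}|$, whose expectation is at most $C\eta^2\delta$. For large $L$, therefore, $\mathbb E\operatorname{osc}f\le C\eta^2\delta$. Since $\|f\|_\eta\le C$ always, Lemma 3 and (14) give
$$\big|\mathbb E(Uf\mid q)-\mathbb E\{f(u)\mathbf 1_{\mathcal E}\mid q\}\big|\le C\eta\delta^2+C'e^{-c'L}.\tag{18}$$

**The value of $f$ at $u$.** Summand $t$ of $f(u)$ has conditional mean $|A_t|\Sigma_t^{-1}\operatorname{Cov}_{A_t}(e^r,w)$. On $\mathcal E$ we have $\|w-r\|_n\le\eta^2\delta$. Since $r$ is bounded, $\operatorname{Cov}_{A_t}(e^r,r)\ge c\operatorname{Var}_{A_t}(r)$. By (17) for $r$, the conditional mean is at least
$$\frac cn\sum_{i\in A_t}r_i^2-C\eta^2\delta^2.$$
For each $i$,
$$\mathbb P(\mathcal E,\ i\in A_t\mid q)\ge1-\mathbb P(\mathcal E^c\mid q)-C\eta^2\ge\tfrac12.$$
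Thus $\mathbb E\{f(u)\mathbf 1_{\mathcal E}\mid q\}\ge c\|r\|_n^2-C\eta^2\delta^2$. Averaging over $q$ gives
$$\mathbb E\|r\|_n^2=\mathbb E\|\Xi V(H)\pi\|_n^2\ge c_\Pi B_1^{-2}\delta^2.$$
Combining this with (18) and taking $\eta$ small proves (16).

**The recursion.** Projection onto $\mathcal C$ does not increase the distance to $\Gamma^*$. With $E_j=\mathbb E\|\Gamma_j-\Gamma^*\|_n^2$, equations (6) and (16) give
$$E_j\le\frac{j-1}{j+1}E_{j-1}+\frac{C'e^{-c'L}}{j+1}+\frac{C'n}{L(j+1)^2}.$$
Multiply by $j(j+1)$ and sum over $j\le m'$. ∎

### D Proofs of Theorems 5 and 6

We use three facts on the torus. Write $\nu[\lambda]=\int e^{\mathrm i\lambda\cdot x}d\nu$.

First, Parseval's identity gives, for measures of total mass zero,
$$\|\nu\|_*^2\le\sum_{\lambda\ne0}|\nu[\lambda]|^2/\|\lambda\|^2.\tag{19}$$

Second, let $a$ be supported in the unit ball, with derivatives up to order $d+2$ bounded by $A$. Its inverse Fourier transform satisfies $\int(1+\|x\|)|\check a(x)|\,dx\le CA$. The measure with coefficients $a(\lambda/\Omega)e^{\mathrm i\lambda\cdot\theta}$ is the image of $\check a(x)dx$ under $x\mapsto\theta+x/\Omega$. It is therefore within $CA/\Omega$ of $a(0)\delta_\theta$ in $\|\cdot\|_*$. In particular, $\mathcal K_\Omega$ is uniformly bounded in both $\|\cdot\|_{\rm TV}$ and $\|\cdot\|_*$, and
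$$\|(I-\mathcal K_\Omega)\nu\|_*\le C\|\nu\|_{\rm TV}/\Omega.\tag{20}$$

Third, an $s$-smooth measure satisfies
$$\|(I-\mathcal K_\Omega)\nu\|_*\le C\Omega^{-s-1},\qquad|\nu[\lambda]|\le C\|\lambda\|^{-s}\quad(\lambda\ne0).\tag{21}$$
To see this, take a Schwartz function $\psi$ with integral one and spectrum in the ball of radius $1/2$. The measure $\nu-\int(I-\mathsf S_{z/\Omega})^p\nu\,\psi(z)dz$ is fixed by $\mathcal K_\Omega$ and is within $C\Omega^{-s}$ of $\nu$ in total variation. Hence $\|(I-\mathcal K_\Omega)\nu\|_{\rm TV}\le C\Omega^{-s}$. The first bound follows from (20) and $I-\mathcal K_\Omega=(I-\mathcal K_{\Omega/2})(I-\mathcal K_\Omega)$. The second follows by taking $\Omega=\|\lambda\|$.

**Proof of Theorem 5.** Condition on the first two folds, and put $\delta=\|\widehat\Gamma-\Gamma^*\|_n$. Theorem 4 gives $\delta=O_{\mathbb P}(\rho)$ and $\Omega\delta=O_{\mathbb P}(1)$. Choose $c_0$ so that $2\Omega\le N$.

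The function $\omega_q(\lambda)=e^{-\mathrm i\lambda\cdot\theta(q)}\mathbb E(\varphi_\lambda\mid q)-1$ is entire. It vanishes at zero because $\varphi_0=1$. By Theorem 3 and Cauchy's estimates, the derivatives of $a(x)=\chi(x)\omega_q(\Omega x)$ up to order $d+2$ are bounded by $C(\Omega\delta+e^{-cL})e^{C\Omega\delta}$. Apply the second fact and average over $q$:
$$\|\mathbb E\widetilde\mu-\mathcal K_\Omega\mu\|_*\le C(\delta+e^{-cL})e^{C\Omega\delta}=O_{\mathbb P}(\rho).$$

By (19) and Theorem 3,
$$\mathbb E\|\widetilde\mu-\mathbb E\widetilde\mu\|_*^2\le Ce^{C\Omega\delta}\cdot\frac1m\sum_{0<\|\lambda\|\le\Omega}\frac{e^{C\|\lambda\|^2/L}}{\|\lambda\|^2}.$$
We bound the last factor. Since $\Omega\le m^{1/(2s+d)}$, frequencies with $\|\lambda\|\le\sqrt L$ contribute at most a constant times
$$m^{-1}\ \ (d=1),\qquad m^{-1}\log(em)\ \ (d=2),\qquad m^{-2(s+1)/(2s+d)}\ \ (d\ge3).$$
Each is at most $\rho^2$.

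Higher frequencies occur only if $mL^{-s-d/2}>1$, in which case $e^\kappa\le4mL^{-s-d/2}$. For small $c_0$ they contribute at most
$$\frac C{mL}(L\kappa)^{d/2}e^{\kappa/2}\le CL^{-s-1}\kappa^{d/2}e^{-\kappa/2}\le C(L\kappa)^{-s-1}\le C\rho^2.\qquad∎$$

**Proof of Theorem 6.** The loss is bounded, so we may assume that $\rho$ is below a small constant depending on $\epsilon$. Then $L$, $mL/n$, $m$ and $\Omega$ are large, and the pilot event fails with probability at most $\epsilon/2$. Put
$$\varepsilon=\mathcal D(H,\mathbb P_\pi)+\mathcal D(\widehat H,\widehat{\mathbb P}_\pi)+\Omega^{-s-1}.$$
Theorems 4 and 5 and the minimizing property give $\varepsilon=O_{\mathbb P}(\rho)$. It remains to prove $\mathcal L\le C\varepsilon$, for which we may assume $\varepsilon$ small.

Let $\widehat\mu$ be the coordinate law of the fitted model. From (8),
$$\|\mathcal K_\Omega(\mu-\widehat\mu)\|_*\le\varepsilon,\qquad W_1(\mathbb P_q,\widehat{\mathbb P}_q)\le\varepsilon+C\|\mu-\widehat\mu\|_*.\tag{22}$$
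Balance of $\widehat H$ and $\|\widehat H-\widehat\Gamma V(\widehat H)\|_n\le\varepsilon$ show that $V(\widehat H)$ has a bounded inverse. Both coordinate maps therefore preserve $s$-smoothness, up to a constant factor in $M$. On $\mathcal M_s$, equations (21) and (22) and Proposition 1 finish the proof.

On $\mathcal M_s^{\rm pure}$, we must also control the difference of the pure components,
$$\mathfrak a=\sum_k(\alpha_k\delta_{v_k}-\widehat\alpha_k\delta_{\widehat v_k}),\qquad v_k=\theta(h_k),\quad\widehat v_k=\theta(\widehat h_k).$$
It suffices to show that $\|(I-\mathcal K_\Omega)\mathfrak a\|_*\le C\varepsilon$. This follows from (20) if $\varepsilon\ge1/\Omega$. Otherwise (20), (22) and Proposition 1 give, after relabeling,
$$D:=\max_k\|v_k-\widehat v_k\|\le C/\Omega.$$

The points $v_k$ are separated by a constant. Products of one-coordinate interpolation factors therefore give trigonometric polynomials $\zeta_k$, with bounded degrees and coefficients, such that $\zeta_k(v_l)=\mathbf 1\{k=l\}$.

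Take $t=\lfloor c\Omega\rfloor$, with $c$ so small that $tD\le1$ and $t\le\Omega/4$. For large $\Omega$, every frequency $\lambda$ of $\zeta_k(x)e^{\mathrm itx_j}$ satisfies $t/2\le\|\lambda\|\le\Omega/2$. At these frequencies, (21) and (22) give
$$|\mathfrak a[\lambda]|\le C\Omega\varepsilon+C\Omega^{-s}\le C\Omega\varepsilon.$$
Integrating $\zeta_k(x)e^{\mathrm itx_j}$ against $\mathfrak a$ thus yields, for all $k$ and $j$,
$$\big|\alpha_k-\widehat\alpha_ke^{\mathrm it(\widehat v_{kj}-v_{kj})}\big|\le C(\Omega\varepsilon+D).$$
Imaginary parts and $\widehat\alpha_k\ge\alpha$ give $\Omega D\le C(\Omega\varepsilon+D)$, so $D\le C\varepsilon$. Comparing moduli then gives $|\alpha_k-\widehat\alpha_k|\le C\Omega\varepsilon$. Finally, by (20),
$$\|(I-\mathcal K_\Omega)\mathfrak a\|_*\le CD+\frac C\Omega\sum_k|\alpha_k-\widehat\alpha_k|\le C\varepsilon.\qquad∎$$

### E Proof of Theorem 7

We use Assouad's argument. Let models be indexed by a uniformly random sign vector $\sigma$. Suppose that the one-list laws of neighboring models have Kullback–Leibler divergence at most $1/(2m)$. By Pinsker's inequality, every estimator of $\sigma$ errs on each sign with probability at least $1/4$. Any fixed weighted fraction of wrong signs is therefore at least $1/8$ with probability at least $1/8$.

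Given an estimate of the population, let $\widehat\sigma$ index the nearest model in the relevant loss. The distance between models $\sigma$ and $\widehat\sigma$ is at most twice the loss. We treat the terms of $\rho$ in turn.

**A base model.** Give each item a label $k(i)\in[K]$ and a sign $o_i$, using the $2K$ combinations as evenly as possible. With $\beta=B/8$, let $H$ be obtained by centering the columns of the matrix with entries $\beta(\mathbf 1\{k(i)=k\}+o_i)$. Then
$$\|Hx\|_n^2\ge c\Big\{\max_{k,l}(x_k-x_l)^2+\Big(\sum_kx_k\Big)^2\Big\}\ge c\|x\|^2.$$

Fix a closed ball $\mathcal U$ inside $\{\pi_1>\dots>\pi_K>0\}$. Let the base weight law have a fixed smooth density that is compactly supported inside the simplex and positive on $\mathcal U$. For $\mathcal M_s^{\rm pure}$, mix this law equally with the uniform law on the vertices. Under the hypotheses, the base model satisfies the class constraints with slack.

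All perturbations of the weight law will be supported in $\mathcal U$. Relabeling cannot reduce their mutual $W_1$ distances. Indeed, composing a test function with the sorting map preserves its Lipschitz bound and its values on $\mathcal U$, and makes it invariant under relabeling. The utility distances are at least $\sqrt{c_H}$ times the weight distances.

**The term $\sqrt{n/(mL)}$.** Put
$$x_\sigma=\sum_{l\le n/2}\sigma_l(e_{2l-1}-e_{2l}),\qquad H_\sigma=H+\epsilon x_\sigma\mathbf 1_K^\top,\qquad\epsilon=c\min\{1,\sqrt{n/(mL)}\}.$$
Flipping one sign changes two utilities. The divergence at each choice is at most $C\epsilon^2$ times the probability of choosing one of those two items. By the chain rule and convexity, the one-list divergence is at most $C\epsilon^2L/n\le1/(2m)$.

Let $x=x_\sigma-x_{\sigma'}$. The probabilities that $i$ precedes $j$ under the two models differ by at least $c\epsilon|x_i-x_j|$. For complete rankings, $W_{1,\tau}$ is at least the average of these differences over pairs. Since $x$ is centered, this average is at least $c\epsilon\|x\|_1/n$. Assouad's argument gives a ranking loss of at least $c\epsilon$.

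**An analytic bound for the likelihood.** Return to the base matrix $H$. Its choice weights can be written as $c_iy_{k(i)}$, where
$$c_i=\frac{e^{\beta o_i}}{\sum_{j:k(j)=k(i)}e^{\beta o_j}}\asymp\frac1n,\qquad y_k\propto e^{\beta\pi_k}\sum_{j:k(j)=k}e^{\beta o_j},\qquad\sum_ky_k=1.$$
The map $\pi\mapsto y$ and its inverse have derivatives of each fixed order bounded uniformly in $n$, and $y_k\ge c$. Use $y_1,\dots,y_d$ as coordinates, and write $P_y(R)$ for the list probability.

For complex $z$ with $\sum_kz_k=1$, put $\Sigma_A(z)=\sum_{i\in A}c_iz_{k(i)}$. Every remaining set satisfies
$$|\Sigma_A(z)/\Sigma_A(y)-1|\le C\|z-y\|L/n.$$
If $L\le n/2$, this follows from $\Sigma_A(y)\ge c$ and $\Sigma_A(z)-\Sigma_A(y)=-\sum_{i\notin A}c_i(z-y)_{k(i)}$. If $L>n/2$, it follows because the ratio is a weighted average of the numbers $z_k/y_k$.

Thus $P_z$ is analytic for $\|z-y\|\le cn/L$. In this region, each conditional choice probability differs from its value at $y$ by a relative amount at most $C\|z-y\|$. The complex choice probabilities still sum to one, so the cross term vanishes in each one-step second moment. Summing over the choices successively gives
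$$\sum_R|P_z(R)|^2/P_y(R)\le(1+C\|z-y\|^2)^L.\tag{23}$$

**The term $\Lambda^{-(s+1)}$.** For an integer $k\ge1$, define
$$\psi_k(x)=(1-x^2)^{p+1/2}\,T_{k+2p+2}(x)\,\mathbf 1\{|x|\le1\},$$
where $T_j(x)=\cos(j\arccos x)$. Chebyshev orthogonality shows that $\psi_k$ annihilates polynomials of degree below $k$. Differentiation shows that $\psi_k\in C^p(\mathbb R)$, with $\|\psi_k^{(j)}\|_\infty\le Ck^j$ for $j\le p$. The substitution $x=\cos t$ gives $\int\psi_k^2\ge c$, uniformly in $k$.

For $h$ below a small constant, place order $h^{-d}$ disjoint cubes of side $2h$, with centers $y^l$, in the image of $\mathcal U$. Put
$$\Psi_l(y)=\prod_{j=1}^d\psi_k\Big(\frac{y_j-y_j^l}h\Big),\qquad\omega=k/h,\qquad a=c\,\omega^{-s}.$$
Add $a\sum_l\sigma_l\Psi_l$ to the base density in the coordinates $y$. In either coordinate system, the perturbation has derivatives of order $j\le p$ bounded by $Ca\omega^j$. Its $p$th difference therefore has $L^1$ norm at most
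$$Ca\min\{1,(\omega\|z\|)^p\}\le Ca\omega^s\|z\|^s.$$
For a small constant in $a$, all these models belong to the class.

The test function $\omega^{-1}\sum_{l:\sigma_l\ne\sigma_l'}\sigma_l\Psi_l$ is $C$-Lipschitz. If at least one eighth of the signs differ, it gives
$$W_1(\mathbb P_{\pi,\sigma},\mathbb P_{\pi,\sigma'})\ge ca/\omega\ge c\,\omega^{-s-1}.\tag{24}$$

For neighboring sign vectors, data processing gives $\chi^2\le Ca^2h^d$ for the list laws. We also need a sharper bound. Let $P^l$ be the average of $P_y$ over cube $l$, so that each list law is at least $ch^dP^l$.

Expand $P_y$ in its first coordinate about $y_1^l$, on a complex disc of radius $r$ with $2h\le r\le c_3n/L$. By (23) and Jensen's inequality, its squared norm in $\ell^2(1/P^l)$ is at most $(1+Cr^2)^L$ on this disc. The Taylor terms of degree below $k$ vanish against $\Psi_l$. Cauchy's estimate for the remainder gives
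$$\chi^2\le Ca^2h^d(h/r)^{2k}(1+Cr^2)^L.\tag{25}$$

Choose the parameters according to the term that attains the minimum in $\Lambda$.

1. If $\Lambda=m^{1/(2s+d)}$, take $k=1$ and $h=cm^{-1/(2s+d)}$, and use data processing.
2. If $\Lambda=\sqrt{L\kappa}$, then $\kappa\le L$. Take $h=c\sqrt{\kappa/L}$, $r=2h$ and $k=\lceil C_1\kappa\rceil$. Equation (25) gives $m\chi^2\le Ce^\kappa\kappa^{s+d/2}4^{-k}e^{C\kappa}$, which is small for large $C_1$.
3. If $\Lambda=L$, take $h$ to be a small constant, $r=3hn/L$ and $k=\lceil(A_0+1)L\rceil$. Then $1+Cr^2\le(3n/L)^2$, so $m\chi^2\le Ca^2h^d(3n/L)^{A_0L+2L-2k}\le Ca^2h^d$.

In each case $m\chi^2\le1/2$ and $\omega\asymp\Lambda$. Since the Kullback–Leibler divergence is at most $\chi^2$, (24) proves the required bound.

**The logarithm for $d=2$.** We may assume that $m$ is large, since $\sqrt{n/(mL)}\ge m^{-1/2}$. Take a compactly supported $C^{p+2}$ orthonormal wavelet $\psi$ on $\mathbb R^2$ (Daubechies, 1988). For a dyadic square $Q=2^{-j}(l+[0,1)^2)$, write $\psi_Q(x)=2^j\psi(2^jx-l)$.

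Use all squares in the first $J=\lfloor c\log m\rfloor$ generations of a small fixed dyadic square $Q_0$, chosen so that all supports lie in $\mathcal U$. Perturb the base density by $c_4m^{-1/2}\sum_Q\sigma_Q\psi_Q$. Its derivatives up to order $p$ are at most $Cm^{-1/2}2^{J(p+1)}$, so the models lie in the class. Neighbors have $\chi^2\le Cc_4^2/m\le1/(2m)$.

Let $Y(x)\le J$ count the squares containing $x$ whose signs are estimated wrongly. With probability at least $1/8$, the average of $Y$ on $Q_0$ is at least $J/8$. In that event, $Y\ge J/16$ on a set of area at least $|Q_0|/16$.

We use the weak-type inequality for square functions. For compactly supported $\phi\in C^1(\mathbb R^2;\mathbb R^2)$ with integral zero,
$$\Big|\Big\{\sum_Q|\langle\mathbf V,\phi_Q\rangle|^2|Q|^{-1}\mathbf 1_Q>t^2\Big\}\Big|\le C\|\mathbf V\|_1/t.$$
This is the Hilbert-valued Calderón–Zygmund theorem (Rubio de Francia et al., 1986), applied to an $L^2$-bounded operator whose kernel has $y$-gradient $O(\|x-y\|^{-3})$. It extends to finite vector measures by mollification.

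Transport along the segments of an optimal coupling gives a vector measure $\mathbf V$ of total variation at most $CW_1$, whose divergence is the difference of the two densities. Take $\phi=\nabla\psi$. By integration by parts and orthonormality, the sum in the display equals $4c_4^2Y/m$. Hence $W_1\ge c\sqrt{J/m}$. Taking the largest of the three lower bounds proves the first assertion of Theorem 7.

**The ranking term alone.** For $k\le d$, consider pairs consisting of one item with label and sign $(k,+)$ and one with $(K,+)$. Let $\Theta_k(R)$ be the fraction of these pairs in which the first item precedes the second in a complete ranking.

The vector $\Theta(R)$ is $C$-Lipschitz for the Kemeny–Snell distance. Its conditional mean has coordinates $\{1+e^{-\beta(\pi_k-\pi_K)}\}^{-1}$ and is a bi-Lipschitz function of $\pi$. Its conditional variance is $O(1/n)$, by the Efron–Stein inequality for the independent Gumbel scores.

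By Lipschitz extension, every $1$-Lipschitz function of $\pi$ is therefore within $Cn^{-1/2}$ of the conditional mean of a $C$-Lipschitz function of $R$. Duality gives
$$W_{1,\tau}\big(\mathbb P_R^{(n)},\mathbb P_R'^{(n)}\big)\ge cW_1(\mathbb P_\pi,\mathbb P_\pi')-Cn^{-1/2}\|\mathbb P_\pi-\mathbb P_\pi'\|_{\rm TV}.$$

For the models in (24), the total variation is at most $Ca$. The lower bound therefore survives when $\Lambda\le c\sqrt n$.

The wavelet construction is needed only when its term is the largest in $\rho$. In that case $n\ge\Lambda\ge\{m/\log(em)\}^{1/(2s+2)}$, so the constant in $J$ can be chosen to ensure $2^J\le\sqrt n$. The total variation is at most $C2^J/\sqrt m$, and the correction is $O(m^{-1/2})$. This is negligible compared with $\sqrt{J/m}$. The first construction already concerned the ranking term. ∎
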